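# Private Release of Embeddings Beyond the Euclidean Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric privacy lets users publish randomized embeddings from which distances can still be estimated. Random projection followed by noise addition reduces the error for Euclidean embeddings, but text is also compared in Manhattan, Jaccard, hyperbolic and tree metrics, where that argument is unavailable. We determine the optimal error for the class of metrics of negative type, which contains all of these. For a vocabulary of $N$ items, distances can be estimated within a factor $1\pm\beta$, with probability $1-\gamma$ for any $\gamma\ge 1/N$, and with additive error of order

$$\frac1\epsilon\min\Big\{\log N,\ \sqrt{\log N\cdot\log(1/\gamma)/\beta}\Big\}.$$

The mechanism has pure privacy, and $\log N$ can be replaced by the doubling dimension. For constant $\beta$ and $\gamma$, this improves quadratically on the dimension dependence of the exponential mechanism. We prove a lower bound that matches in all four parameters, even under approximate privacy, and show that no such improvement is possible for general metrics.

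## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a randomized output reveals about its input. For text it is often used in a metric form, called Lipschitz privacy, in which the privacy loss between two inputs is at most $\epsilon$ times their distance. Each user perturbs an embedding locally and publishes it once. Adding noise directly to the embedding (Feyisetan et al., 2020) moves it by an amount proportional to the dimension.

Feyisetan and Kasiviswanathan (2021) asked whether this curse of dimensionality can be avoided if only distances, inner products and linear predictions have to survive. Their algorithm PrivEmb adds noise after a random projection. It relies on the projection having small sensitivity in the Euclidean metric, and they set aside the other geometries used for text.

There is a real obstacle in those geometries. The Manhattan metric has no Johnson–Lindenstrauss lemma (Brinkman and Charikar, 2005). It can be represented by *squared* Euclidean distances, but this representation sends distance $t$ to distance $\sqrt t$ and so has unbounded sensitivity. To our knowledge, the best guarantee available for an arbitrary vocabulary in such a metric comes from the exponential mechanism. Its error is $O(\kappa/\epsilon)$, where $\kappa\le\log_2N$ is the doubling dimension.

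We show that the correct dependence is $\sqrt\kappa$. Call a release $(\beta,\alpha,\gamma)$-*accurate* if each distance $d(x,y)$ is estimated within $\beta d(x,y)+\alpha$ with probability at least $1-\gamma$. Section 2 gives the formal definitions.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $\epsilon>0$, $\kappa\ge C$, $0<\beta\le 1/36$, and $\gamma=e^{-\ell}$ with $2\le\ell\le\kappa$. Put*

$$\alpha^\star=\frac1\epsilon\min\Big\{\kappa,\ \sqrt{\kappa\ell/\beta}\Big\}.$$

*(a) Every finite metric of negative type with doubling dimension at most $\kappa$ has an $(\epsilon,0)$-Lipschitz private release that is $(\beta,C\alpha^\star,\gamma)$-accurate.*

*(b) Some metric of negative type on at most $2^\kappa$ points has no $(\epsilon,c/\kappa)$-Lipschitz private release that is $(\beta,c\alpha^\star,\gamma)$-accurate.*

*(c) Statement (b) holds for a Manhattan metric if $\alpha^\star$ is replaced by $\sqrt{\kappa\ell}/\epsilon$. It holds for a general metric if $\alpha^\star$ is replaced by $\kappa/\epsilon$.*

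Part (a) follows from a result that applies to every finite metric space. Whenever the inner products of a unit-vector embedding are Lipschitz in the privacy metric, they can be released to constant accuracy with budget $\epsilon=O(\sqrt\kappa)$. The embedding itself may have arbitrarily large sensitivity.

### 1.1 Related Work

The closest work is PrivEmb, with which we compare in Section 4.2. Kenthapadi et al. (2013) and Stausholm (2021) also estimate Euclidean distances from noisy projections. In the Euclidean metric a Gaussian functional has sensitivity $O(\sqrt{\log N})$ on $N$ points, so a square root is to be expected there. The content of Theorem 1(a) is that it persists without any such linear structure.

Fernandes et al. (2019) and Feyisetan et al. (2019) privatize text in Earth mover and hyperbolic metrics by releasing a nearby point. Boedihardjo et al. (2024) characterize the error of releasing a point in a connected metric space, and obtain the bound $O(\kappa/\epsilon)$ from the exponential mechanism (McSherry and Talwar, 2007). Fernandes et al. (2021) combine hashing with randomized response for angular distance. Their privacy bound has an additive term and a failure probability over the hash. McGregor et al. (2010) show that the purely additive error for two-party Hamming distance on the full $k$-cube is $\tilde\Theta(\sqrt k)$ at constant $\epsilon$. Huang and Roth (2014) and Backurs et al. (2024) study aggregate distances with a trusted curator.

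Our mechanism obtains privacy by maximizing a likelihood over inputs with a distance penalty. Fitzsimons (2026) uses such an envelope for statistical queries, and Borgs et al. (2018) use a related extension of mechanisms. Our base likelihood is the von Mises–Fisher distribution, used for privacy by Weggenmann and Kerschbaum (2021). The new part of the upper bound is the utility analysis.

The factor $\sqrt{\log N}$ is familiar from Arora et al. (2009) and from the random zero sets of Arora et al. (2008). Chang et al. (2024) obtain the doubling version of these sets. Spalding-Jamieson (2026) builds non-expansive maps of Euclidean metrics into the line from a random projection and transport duality. Zero sets give Lipschitz functions that separate distant points, but their guarantee determines a distance only up to a factor of order $\sqrt\kappa$. We need a factor $1\pm\beta$, and we do not use these results.

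Our lower bound borrows the index problem (Kremer et al., 1999) and a sampling step in the style of Newman (1991).

## 2 Preliminaries

Throughout, $(\mathcal X,d)$ is a public finite metric space with $N$ points. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S^m$ for the unit sphere in $\mathbb R^{m+1}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 2.1 Metrics for Text

The metric has *negative type* if $d(x,y)=\|p_x-p_y\|^2$ for some vectors $p_x$. Examples include:

- the $L_p$ metrics for $1\le p\le2$, and tree metrics (Deza and Laurent, 1997);
- Jaccard and angular distances (Charikar, 2002);
- real hyperbolic distance (Faraut and Harzallah, 1974).

Earth mover distance over a tree is an $L_1$ metric and is included. General Earth mover distance is not.

The *doubling dimension* is at most $\kappa$ if every ball is covered by $2^\kappa$ balls of half its radius. We always take $\kappa\ge1$.

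### 2.2 Background on Lipschitz Privacy

**Definition 1** (Lipschitz privacy; Chatzikokolakis et al., 2013). A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-Lipschitz private if, for all $x,x'\in\mathcal X$ and all events $E$,

$$\Pr[\mathcal A(x)\in E]\le e^{\epsilon d(x,x')}\Pr[\mathcal A(x')\in E]+\delta .$$

Post-processing preserves this property, and the parameters add under composition.

A *release* consists of a public random string $R$, an algorithm $\mathcal A_R$ that users run with independent private coins, and an estimator. It is $(\beta,\alpha,\gamma)$-*accurate* if, for all $x,y\in\mathcal X$,

$$\Pr\big[\,|\mathrm{Est}(R,\mathcal A_R(x),\mathcal A_R(y))-d(x,y)|\le\beta d(x,y)+\alpha\,\big]\ge1-\gamma .$$

Our mechanisms are private for every value of $R$. Our lower bounds assume only that $x\mapsto(R,\mathcal A_R(x))$ is private, so they also cover mechanisms that charge a bad projection to $\delta$.

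### 2.3 Gaussian Width

Suppose that the points of $\mathcal X$ are also unit vectors.

**Definition 2.** A vector $z$ is *admissible* if $\|z\|\le1$ and $|\langle x-y,z\rangle|\le d(x,y)$ for all $x,y\in\mathcal X$. The embedding is *compatible* with $d$ if every $z\in\mathcal X$ is admissible.

Compatibility implies $\|x-y\|^2\le2d(x,y)$. For a standard Gaussian vector $g$, define the Gaussian width and a penalized version of it:

$$\omega=\mathbb E\max_{y\in\mathcal X}\langle g,y\rangle,\qquad W(\lambda)=\max_{x\in\mathcal X}\mathbb E\max_{y\in\mathcal X}\{\langle g,y-x\rangle-\lambda d(x,y)\}.$$

**Claim 2.** *For a compatible embedding, $W(\lambda)\le\min\{\omega,C\kappa/\lambda\}$ for all $\lambda>0$.*

We also use two known inequalities, which go back to Vitale (1996) and Bobkov and Götze (1999).

**Claim 3.** *Let $f(g)=\max_y\{\langle g,v_y\rangle+a_y\}$ be a finite maximum. Then*

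*(i) $\mathbb E\exp\big(\max_y\{\langle g,v_y\rangle+a_y-\|v_y\|^2/2\}\big)\le\exp(\mathbb Ef)$;*

*(ii) $\mathbb E\exp(-f)\le\exp(-\mathbb Ef+\mathbb E\|\nabla f\|^2/2)$.*

Appendix A proves both claims.

## 3 Our Approach

We project to a dimension $m$ that depends only on the desired accuracy and confidence. We make no attempt to bound the sensitivity of this projection. Instead, each user samples a direction whose score is the best score that any vocabulary item gives it, less a penalty for that item's distance from the true input.

> **Algorithm 1: PrivDir**
>
> **Input:** unit vectors $x_1,\dots,x_n\in\mathcal X$, privacy parameter $\epsilon$, integer $m\ge1$.
>
> 1. Publish a matrix $\Phi$ with $m+1$ rows and i.i.d. $\mathcal N(0,1/m)$ entries.
> 2. User $i$ samples $\theta_i\in\mathbb S^m$ with density proportional to
> $$\max_{y\in\mathcal X}\ \exp\Big(m\langle\theta,\Phi y\rangle-\frac\epsilon2 d(x_i,y)\Big).$$
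> 3. User $i$ releases $w_i=\varphi\theta_i$, where $\varphi=(1+\sqrt5)/2$.

The factor $\varphi$ undoes the shrinkage caused by sampling on the sphere.

**Proposition 4.** *For every $\Phi$, each user's output in PrivDir is $(\epsilon,0)$-Lipschitz private.*

*Proof.* By the triangle inequality, replacing $x$ by $x'$ changes the unnormalized density by a factor of at most $e^{\epsilon d(x,x')/2}$ in either direction. The same holds for its integral. ∎

Replacing the maximum by a sum gives a mixture of von Mises–Fisher distributions. Rejection sampling from this mixture implements step 2 in at most $N$ expected trials.

Here is the intuition for utility. Maximizing over $y$ can raise the log-density by a large amount. However, a low-dimensional random projection of a set of large width has a nearly round convex hull; this is the Dvoretzky–Milman phenomenon. The increase is therefore nearly the same in all directions, and most of it cancels on normalizing over the sphere. What remains is a small tangential drift. If the maximizer lies at distance about $r$ from the input, the drift has length about $\sqrt r$. Compatibility makes its effect on the relevant inner products only about $r$, and this gain produces the optimal dependence on $\beta$.

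## 4 Utility Analysis of Alg. PrivDir

All of our guarantees follow from one lemma. Missing proofs from this section are in Appendix B.

**Lemma 5.** *There are absolute constants $C_1,C_2$ with the following property. Let the embedding be compatible with $d$. Let $\eta\in(0,1)$, $\ell\ge1$, $m=\lceil C_1\ell/\eta^2\rceil$, and*

$$\epsilon\ \ge\ C_2\left(\frac{\ell}{\eta^2}+\min\left\{\sqrt{\frac{\kappa\ell}{\eta^3}},\ \frac{\omega\sqrt\ell}{\eta^2}\right\}\right).\tag{1}$$

*Let $w,w'$ be the outputs of two users holding $x,x'$, and let $z$ be a fixed admissible vector. Each of the following holds with probability at least $1-e^{-\ell}$:*

$$|\langle w,w'\rangle-\langle x,x'\rangle|\le\eta,\qquad|\langle w,\Phi z\rangle-\langle x,z\rangle|\le\eta .$$

### 4.1 Distance Approximation Guarantee

If $d$ has negative type, then $e^{-d(x,y)/\Delta}$ is a Gaussian kernel in the vectors $p_x$, and hence a Gram matrix of unit vectors. Since $e^{-t}$ is 1-Lipschitz for $t\ge0$, these vectors are compatible with $d/\Delta$. We run PrivDir on them at geometrically increasing scales $\Delta$.

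**Proposition 6.** *Let $d$ have negative type and doubling dimension at most $\kappa$. For all $\beta\in(0,1)$ and $\ell\ge1$, there is an $(\epsilon,0)$-Lipschitz private, $(\beta,\alpha,e^{-\ell})$-accurate release with*

$$\alpha\le\frac C\epsilon\min\Big\{\kappa+\ell,\ \sqrt{\kappa\ell/\beta}+\ell/\beta\Big\}.$$

For $\ell\le\kappa$ this gives Theorem 1(a): use the second term if $\ell/\beta\le\kappa$, and the first otherwise. The bound does not involve the ambient dimension, the diameter or the minimum distance. To cover all pairs among $n$ users with probability $1-\gamma$, take $\ell=\ln(n^2/\gamma)$.

### 4.2 Inner-Product Approximation Guarantee

Lemma 5 and a union bound give the following.

**Proposition 7.** *Let $n\ge2$, and assume the hypotheses of Lemma 5 with $\ell=\ln(n^2/\gamma)$. With probability at least $1-\gamma$, all $i\ne j$ satisfy $|\langle w_i,w_j\rangle-\langle x_i,x_j\rangle|\le\eta$.*

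For unit vectors, the corresponding bound for PrivEmb requires $\epsilon$ of order $\omega^2/\eta^3$ up to logarithms, with $\delta>0$ and $d$ Euclidean. Here $\omega/\eta^2+1/\eta^2$ suffices up to logarithms, with $\delta=0$. Moreover, we may take

$$d(x,y)=\max_{z\in\mathcal X}|\langle x-y,z\rangle|\le\|x-y\|.$$

This is the smallest compatible metric, so it gives the strongest privacy guarantee among them.

### 4.3 Performance on Linear Models

Let $y_1,\dots,y_n$ be public labels, and let $\mathrm{loss}(\cdot\,;y)$ be $\lambda$-Lipschitz.

**Proposition 8.** *In the setting of Proposition 7, fix a parameter $z^\star$ such that $z^\star/B$ is admissible. With probability at least $1-\gamma$,*

$$\frac1n\sum_i\mathrm{loss}(\langle w_i,\Phi z^\star\rangle;y_i)\le\frac1n\sum_i\mathrm{loss}(\langle x_i,z^\star\rangle;y_i)+\lambda B\eta .$$

*Proof.* Apply the second bound of Lemma 5 to each user with $z=z^\star/B$, and take a union bound. ∎

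## 5 Lower Bounds

We now describe the spaces used for Theorem 1(b) and (c). The proofs are in Appendix C.

A user holds a $T\times k$ table of signs, and a distance query compares one row with a given string. Negating a whole column is a short step in the metric, so privacy makes the posterior distribution of each column nearly symmetric. This near symmetry forces the rows to share a small amount of information.

Fix $\epsilon_0>0$. For a distribution $\nu$ on $\{\pm1\}^{T\times k}$, define

$$\mathrm{Def}(\nu)=\sum_{j=1}^k\sum_a\big(\nu(a)-e^{\epsilon_0}\nu(a^{(j)})\big)_+,$$

where $a^{(j)}$ is $a$ with column $j$ negated. Let $\nu_i$ be the law of row $i$. Write $\mathrm{KL}(\cdot)$ for relative entropy with respect to the uniform distribution.

**Lemma 9.** *If $\mathrm{KL}(\nu)\le2k$, then*

$$\frac1T\sum_{i=1}^T\mathrm{KL}(\nu_i)\le\frac{20\epsilon_0^2k}{T}+2\,\mathrm{Def}(\nu).$$

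Using all tables would make $\log N$ as large as $Tk$ and cancel the gain of $T$. We show that $2^{O(k)}$ tables suffice.

For a table $s$ and $u\in\{\pm1\}^k$, let $s\odot u$ be $s$ with each column $j$ multiplied by $u_j$. A *test* is a tuple $A=(A_1,\dots,A_T)$ of subsets of $\{\pm1\}^k$. Its *density* is the average of $|A_i|/2^k$. Let $\mathrm{hit}(A,a)$ be the fraction of rows with $a_i\in A_i$. Call $s$ *bad* for $A$ if some distribution $f$ on $\{\pm1\}^k$, viewed as one-row tables, satisfies

$$\mathrm{Def}(f)\le1\quad\text{and}\quad\mathbb E_{u\sim f}\,\mathrm{hit}(A,s\odot u)\ge1/2 .$$

**Lemma 10.** *Suppose that $T\le k$ and*

$$\tfrac12\ln(1/\zeta)>20\epsilon_0^2k/T+3 .\tag{2}$$

*There is a list of $L=16^k$ tables $s^1,\dots,s^L$ such that, for every test of density at most $\zeta$, at most $6e^{-k}L$ entries are bad.*

Given such a list, our space has *data points* $(t,u)\in[L]\times\{\pm1\}^k$, each carrying the table $a=s^t\odot u$. It also has *query points* $(i,v)\in[T]\times\{\pm1\}^k$. There are at most $2^{6k}$ points in total. For $\rho>0$ and $S\ge2$, with $\mathrm{Ham}$ denoting Hamming distance, define

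$$\begin{aligned}
d\big((t,u),(t',u')\big)&=4\rho\big(\mathbf 1[t\ne t']+\mathrm{Ham}(a,a')/(Tk)\big),\\
d\big((i,v),(i',v')\big)&=\begin{cases}4S\rho\,\mathrm{Ham}(v,v')/k&\text{if }i=i',\\ 2S\rho&\text{if }i\ne i',\end{cases}\\
d\big((t,u),(i,v)\big)&=\rho\big(2S+3-2\langle a_i,v\rangle/k\big).
\end{aligned}$$

**Claim 11.** *The function $d$ is a metric. It has negative type when $S=T$.*

Taking $S=T$ of order $\min\{k,1/\beta\}$ yields Theorem 1(b). Taking $S=2$ and $T=k$ yields the bound for general metrics. Both bounds hold even if the query point is revealed exactly.

## 6 Concluding Remarks

We have determined, up to absolute constants, the worst-case error of privately releasing distances in metrics of negative type. For constant $\beta$, the same rate is optimal within the Manhattan metrics. The dependence on small $\beta$ for that subclass remains open, since we prove only that the space of Claim 11 has negative type. Our sampler also enumerates the vocabulary, and it would be useful to avoid this for large implicit vocabularies.

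# Supplementary Material

We use Dudley's inequality, Gaussian concentration and Bernstein's inequality in their standard forms (Vershynin, 2018). Auxiliary notation is local to each appendix.

## A Missing Details from Section 2

**Proof of Claim 2.** Dropping the penalty gives $W(\lambda)\le\omega$.

For the other bound, fix $x$ and let $M_R=\max_{d(x,y)\le R}\langle g,y-x\rangle\ge0$. The ball of radius $R$ is covered by $2^{\kappa j}$ balls of radius $2^{-j}R$, each of Euclidean radius at most $\sqrt{2^{1-j}R}$. Dudley's inequality gives

$$\mathbb EM_R\le C\sum_{j\ge1}\sqrt{2^{-j}R\,\kappa j}\le C\sqrt{\kappa R}.$$

Since $M_R$ is $\sqrt{2R}$-Lipschitz in $g$, concentration gives $\mathbb EM_R^4\le C\kappa^2R^2$. Put $R_j=2^j\kappa/\lambda^2$. Splitting $\mathcal X$ into shells, we get

$$\max_y\{\langle g,y-x\rangle-\lambda d(x,y)\}\le M_{R_0}+\sum_{j\ge1}(M_{R_j}-\lambda R_{j-1})_+\le M_{R_0}+\sum_{j\ge1}\frac{M_{R_j}^4}{(\lambda R_{j-1})^3}.$$

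The expectation is at most $C(\kappa/\lambda)\sum_{j\ge0}2^{-j}$. ∎

**Proof of Claim 3.** Let $\mathcal G$ be the standard Gaussian law. Talagrand's inequality (1996) states that any law $\nu$ has a coupling $g'\sim\nu$, $g\sim\mathcal G$ with $\mathbb E\|g-g'\|^2/2\le\mathrm{KL}(\nu\|\mathcal G)$. The Gibbs formula is $\ln\mathbb Ee^{F(g)}=\sup_\nu\{\mathbb E_\nu F-\mathrm{KL}(\nu\|\mathcal G)\}$. Together they give

$$\ln\mathbb Ee^{F(g)}\le\mathbb E\sup_{g'}\{F(g')-\|g-g'\|^2/2\}.$$

If $F$ is the maximum in (i), the supremum equals $f(g)$. If $F=-f$, convexity of $f$ bounds it by $-f(g)+\|\nabla f(g)\|^2/2$ for almost every $g$. ∎

## B Missing Details from Section 4

### Proof of Lemma 5

Put

$$r=\frac{\sqrt m}{\epsilon}\,W\!\Big(\frac{\epsilon}{4\sqrt m}\Big),\qquad p=\ell+1,\qquad\tau=r+\sqrt{p/m}.$$

We prove both bounds with $C\tau$ in place of $\eta$, assuming only that $m\ge C\ell$ and $\epsilon\ge48m$. This suffices. Indeed, Claim 2 gives $r\le\min\{\omega\sqrt m/\epsilon,\ C\kappa m/\epsilon^2\}$. Choosing $C_1$ large and then $C_2$ large makes (1) imply both assumptions and $C\tau\le\eta$.

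Let $b=\Phi x$ and $H=\Phi(I-xx^\top)$, which are independent. Given $\Phi$, the density of $\theta$ is proportional to $\exp(m\langle\theta,b\rangle+U)$, where

$$U=\max_y\Big\{m\langle\theta,\Phi(y-x)\rangle-\frac\epsilon2d(x,y)\Big\}.$$

Let $y_*$ be the maximizer, with ties broken in a fixed order. Write

$$h=y_*-x,\qquad d_*=d(x,y_*),\qquad\Pi=I-\theta\theta^\top,\qquad u=\Pi\Phi h .$$

The function $U$ is Lipschitz on the sphere, and its spherical gradient is $mu$ almost everywhere. We have $\|h\|^2\le\min\{4,2d_*\}$, and $|\langle z,h\rangle|\le d_*$ for every admissible $z$, including $z=x$.

**Step 1: a change of measure.** Condition on a value of $b$ with $\|b\|\le2$. Let $Q$ be the law of $(H,\theta)$. Let $P$ be the law under which $H$ has the same marginal and $\theta$ is independent of $H$, with density proportional to $e^{m\langle\theta,b\rangle}$. Write $\mathbb E_\theta$ for the average over this last density. By Jensen's inequality,

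$$\frac{dQ}{dP}=\frac{e^U}{\mathbb E_\theta e^U}\le e^{U-\mathbb E_\theta U}.\tag{3}$$

Under $P$, given $\theta$, the vector $g=\sqrt mH^\top\theta$ is standard Gaussian on $x^\perp$. Define

$$U_t=\max_y\{\sqrt m\langle g,y-x\rangle-t\,d(x,y)\}\ge0,\qquad\Lambda(t)=\mathbb E_PU_t,$$

and let $y_t$ attain the maximum. Adding an independent Gaussian component along $x$ can only increase the expected maximum, so $\Lambda(\epsilon/4)\le\epsilon r$.

For $t'\ge t\ge3\epsilon/8$ we have $U_{\epsilon/4}\ge(\epsilon/8)d(x,y_t)$ and $U_t-U_{t'}\le(t'-t)d(x,y_t)$. Therefore

$$\mathbb E_P\,d(x,y_t)\le8r,\qquad\Lambda(t)-\Lambda(t')\le8r(t'-t).\tag{4}$$

Put $t_0=\epsilon/2$, so that $t_0-6m\ge3\epsilon/8$. We have

$$m\langle\theta,\Phi(y-x)\rangle=m\langle\theta,b\rangle\langle x,y-x\rangle+\sqrt m\langle g,y-x\rangle,$$

and the first term has absolute value at most $2m\,d(x,y)$. Hence

$$U+md_*\le U_{t_0-3m},\qquad U\ge U_{t_0+2m}.$$

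Apply Claim 3 with $v_y$ the projection of $3\sqrt m(y-x)$ onto $x^\perp$, for which $\|v_y\|^2/2\le9m\,d(x,y)$. Part (i) gives the first bound below. Part (ii) and (4) give the second:

$$\mathbb E_Pe^{3(U+md_*)}\le e^{3\Lambda(t_0-6m)},\qquad\mathbb E_Pe^{-3U}\le e^{-3\Lambda(t_0+2m)+72mr}.$$

Jensen's inequality gives $\mathbb E_Pe^{-3\mathbb E_\theta U}\le\mathbb E_Pe^{-3U}$, and (4) gives $\Lambda(t_0-6m)-\Lambda(t_0+2m)\le64mr$. For any random variable $Y$, (3) and Hölder's inequality now yield

$$\mathbb E_Qe^Y\le\mathbb E_P\big[e^{Y-md_*}\,e^{U+md_*}\,e^{-\mathbb E_\theta U}\big]\le\big(\mathbb E_Pe^{3(Y-md_*)}\big)^{1/3}e^{88mr}.$$

Integrating the resulting exponential tail, we conclude that

$$Y\ge0,\quad\mathbb E_Pe^{3(Y-md_*)}\le2\quad\Longrightarrow\quad\|Y\|_{L^p(Q)}\le C(mr+p).\tag{5}$$

**Step 2: the drift is small.** Let $z^\perp,h^\perp$ denote projections onto $x^\perp$. We claim that, for a small absolute constant $c$, implication (5) applies to each of

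$$md_*,\qquad cm\|\Pi Hh\|^2,\qquad cm|\langle b,\Pi Hh\rangle|,\qquad cm\big|\langle Hz,\Pi Hh\rangle-\langle z^\perp,h^\perp\rangle\big|.$$

This is immediate for the first. For the others, work under $P$ and condition on $\theta$ and $g$. This fixes $h$ and $d_*$, while $\sqrt m\,\Pi H$ remains a standard Gaussian map from $x^\perp$ to the $m$-dimensional space $\theta^\perp$. Consequently:

- $m\|\Pi Hh\|^2$ has the law $\|h^\perp\|^2\chi^2_m$.
- $m\langle b,\Pi Hh\rangle$ is a centered Gaussian with variance at most $4m\|h\|^2$.
- $m\langle Hz,\Pi Hh\rangle$ is a sum of $m$ independent products of two Gaussians. Each product has mean $\langle z^\perp,h^\perp\rangle$ and subexponential norm at most $C\|h\|$.

As $\|h\|\le2$, each of the last three choices of $Y$ has conditional expectation $\mathbb Ee^{3Y}\le2e^{m\|h\|^2}\le2e^{3md_*}$ when $c$ is small. This proves the claim.

Using $\Phi h=\langle x,h\rangle b+Hh$ and $\Phi z=\langle x,z\rangle b+Hz$, we obtain

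$$\|u\|^2\le16d_*+2\|\Pi Hh\|^2,$$

$$\langle\Phi z,u\rangle=\langle x,h\rangle\langle\Phi z,\Pi b\rangle+\langle x,z\rangle\langle b,\Pi Hh\rangle+\langle Hz,\Pi Hh\rangle .$$

Admissibility gives $|\langle x,h\rangle|\le d_*$ and $|\langle z^\perp,h^\perp\rangle|\le2d_*$.

Let $\mathcal E$ be the event that $\|\Phi x\|\le2$ and $\|\Phi z\|\le2$. Apply (5), also with $z=x$, and average over $b$. With norms taken over all the randomness of the algorithm,

$$\big\|\mathbf 1_{\mathcal E}\|u\|^2\big\|_{L^p}+\|\mathbf 1_{\mathcal E}\langle b,u\rangle\|_{L^p}+\|\mathbf 1_{\mathcal E}\langle\Phi z,u\rangle\|_{L^p}\le C(r+p/m)\le C\tau .\tag{6}$$

**Step 3: integration by parts.** Fix $\Phi\in\mathcal E$, and let $[Y]_p$ denote the $L^p$ norm given $\Phi$. Put $s=\langle b,\theta\rangle$. The log-density of $\theta$ has spherical gradient $m(b-s\theta+u)$. For a fixed vector $v$, the field $\Pi v$ has divergence $-m\langle v,\theta\rangle$ on $\mathbb S^m$. The divergence theorem therefore gives, for Lipschitz $f$,

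$$\mathbb E\big[f\,\langle v,(1+s)\theta-b-u\rangle\big]=\frac1m\mathbb E\langle v,\nabla f\rangle .\tag{7}$$

We use $f=|Y|^{p-2}Y$, where $Y$ is $\langle v,\theta\rangle$ minus a constant. The right side of (7) is then at most $(p/m)\|v\|^2[Y]_p^{p-2}$.

Define

$$s_0=\sqrt{1/4+\|b\|^2}-1/2,\qquad\mu=\frac b{1+s_0},\qquad\xi=\theta-\mu .$$

Then $s_0(1+s_0)=\|b\|^2$, $\|\mu\|\le1$ and $\|\xi\|\le2$. Also $1+s+s_0\ge1/2$, because $s\ge-\|b\|$ and $s_0\ge\|b\|-1/2$.

First take $v=b$ and $Y=s-s_0$. Since $\langle b,(1+s)\theta-b\rangle=Y(1+s+s_0)$, identity (7) and Hölder's inequality give

$$\tfrac12[Y]_p^2\le[Y]_p[\langle b,u\rangle]_p+4p/m .$$

Thus the quantity $\sigma=[s-s_0]_p+\sqrt{p/m}$ is at most $2[\langle b,u\rangle]_p+4\sqrt{p/m}$. By (6),

$$\|\mathbf 1_{\mathcal E}\sigma\|_{L^p}\le C\tau .\tag{8}$$

We also have $\sigma\le5$ on $\mathcal E$.

Next take any $v$ and $Y=\langle v,\xi\rangle$. Since $(1+s)\theta-b=(1+s_0)\xi+(s-s_0)\theta$, the same argument gives

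$$[Y]_p^2\le[Y]_p\big([\langle v,u\rangle]_p+\|v\|[s-s_0]_p\big)+\|v\|^2p/m .$$

Hence

$$[\langle v,\xi\rangle]_p\le[\langle v,u\rangle]_p+\sigma\|v\| .\tag{9}$$

Taking $v=\Phi z$ and using (6) and (8), we get

$$\|\mathbf 1_{\mathcal E}\langle\Phi z,\xi\rangle\|_{L^p}\le C\tau .\tag{10}$$

**Step 4: two users.** Take $z=x'$, so that $\mathcal E$ is symmetric in the two users, and mark the second user's quantities with primes. Then

$$\langle\theta,\theta'\rangle-\langle\mu,\mu'\rangle=\langle\xi,\mu'\rangle+\langle\mu,\xi'\rangle+\langle\xi,\xi'\rangle .$$

The first two terms are controlled by (10).

For the third, the users are independent given $\Phi$. Apply (9) for the first user with $v=\xi'$, and then for the second user with $v=u$. With $a=[\|u\|]_p$ and $a'=[\|u'\|]_p$, Minkowski's inequality gives

$$[\langle\xi,\xi'\rangle]_p\le[\langle u,\xi'\rangle]_p+2\sigma\le aa'+\sigma'a+2\sigma\le a^2+a'^2+3\sigma'+2\sigma .$$

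The last step uses $\sigma'\le5$. Since $a^2\le[\|u\|^2]_p$, bounds (6) and (8) imply

$$\big\|\mathbf 1_{\mathcal E}\big(\langle\theta,\theta'\rangle-\langle\mu,\mu'\rangle\big)\big\|_{L^p}\le C\tau .\tag{11}$$

**Step 5: conclusion.** By Bernstein's inequality, with probability at least $1-e^{-\ell}/2$ the quantities $\|\Phi x\|^2$, $\|\Phi z\|^2$ and $\langle\Phi x,\Phi z\rangle$ are within $C\sqrt{\ell/m}$ of $1$, $\|z\|^2$ and $\langle x,z\rangle$, respectively. In that case $\mathcal E$ holds and $1+s_0=\varphi+O(\sqrt{\ell/m})$. Therefore

$$\varphi\langle\mu,\Phi z\rangle=\langle x,z\rangle+O(\tau).$$

When $z=x'$, we likewise have $\varphi^2\langle\mu,\mu'\rangle=\langle x,x'\rangle+O(\tau)$.

By Markov's inequality, each variable in (10) and (11) exceeds $eC\tau$ in absolute value with probability at most $e^{-p}\le e^{-\ell}/2$. Both assertions follow. ∎

### Proof of Proposition 6

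*The second term.* Put

$$\eta=\frac\beta{20},\qquad\Delta_0=\frac{C\big(\sqrt{\kappa\ell/\beta}+\ell/\beta\big)}{\beta\epsilon}.$$

For $j=0,1,\dots$, up to the first $j$ at which $\Delta_j$ is at least the diameter, set

$$\Delta_j=2^j\Delta_0,\qquad\epsilon_j=2^{-j/2}\epsilon/4,\qquad\ell_j=\ell+j+1 .$$

Run PrivDir on the unit vectors with Gram matrix $K_j(x,y)=e^{-d(x,y)/\Delta_j}$. Use the metric $d/\Delta_j$, the privacy parameter $\epsilon_j\Delta_j$, and $m=\lceil C_1\ell_j/\eta^2\rceil$. This run is $(\epsilon_j,0)$-private with respect to $d$, and $\sum_j\epsilon_j<\epsilon$.

We have $\epsilon_j\Delta_j=2^{j/2}\epsilon\Delta_0/4$ and $\ell_j\le3\cdot2^{j/2}\ell$, so (1) holds at every scale when $C$ is large. Fix $x,y$, and let $\hat K_j$ be the inner product of their outputs at scale $j$. With probability at least $1-\sum_je^{-\ell_j}\ge1-e^{-\ell}$, every $j$ satisfies $|\hat K_j-K_j(x,y)|\le\eta$.

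The estimator picks the least $j$ with $\hat K_j\ge1/4$ and returns $-\Delta_j\ln\hat K_j$. It returns $0$ if there is no such $j$. On the above event, every $j$ with $\Delta_j\ge d(x,y)$ qualifies, so the chosen scale has $\Delta_j\le\max\{\Delta_0,2d(x,y)\}$. At this scale both $\hat K_j$ and $K_j(x,y)$ are at least $1/5$. The error is therefore at most

$$5\eta\Delta_j\le\beta d(x,y)+\beta\Delta_0 .$$

*The first term.* This is the usual exponential mechanism. Put $r_0=C(\kappa+\ell)/\epsilon$, and take a maximal set with pairwise distances greater than $r_0$. On input $x$, output its element $y$ with probability proportional to $e^{-\epsilon d(x,y)/2}$. Privacy follows as in Proposition 4.

Some element lies within $r_0$ of $x$, and at most $2^{\kappa(j+2)}$ elements lie within $2^{j+1}r_0$. Thus

$$\Pr[d(x,y)>2r_0]\le\sum_{j\ge1}2^{\kappa(j+2)}e^{-\epsilon(2^j-1)r_0/2}\le e^{-\ell}/2 .$$

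The distance between two outputs therefore has error at most $4r_0$ with probability at least $1-e^{-\ell}$. ∎

## C Missing Details from Section 5

**Proof of Lemma 9.** Condition on the first $j-1$ columns. Let $\pi$ be the conditional law of column $j$ on $\{\pm1\}^T$, and let $\mu_j$ be its mean. Put

$$K_j=\mathrm{KL}(\pi),\qquad D_j=\sum_z\big(\pi(z)-e^{\epsilon_0}\pi(-z)\big)_+\le1 .$$

The chain rule gives $\sum_j\mathbb EK_j\le2k$. Summing out the later columns gives $\sum_j\mathbb ED_j\le\mathrm{Def}(\nu)$.

We have $\mu_j=\sum_z(\pi(z)-\pi(-z))_+\,z$, and

$$(\pi(z)-\pi(-z))_+\le\epsilon_0\pi(z)+\big(\pi(z)-e^{\epsilon_0}\pi(-z)\big)_+ .$$

So every unit vector $v$ satisfies $\langle v,\mu_j\rangle\le\epsilon_0\mathbb E_\pi|\langle v,z\rangle|+\sqrt TD_j$.

For uniform $z$ we have $\mathbb Ee^{\langle v,z\rangle^2/4}\le\sqrt2$. The Gibbs formula then gives $\mathbb E_\pi\langle v,z\rangle^2\le4K_j+2$. Hence

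$$\|\mu_j\|^2\le2\epsilon_0^2(4K_j+2)+2TD_j .$$

A sign with mean $t$ has relative entropy at most $t^2$. Apply the chain rule to each row. By convexity, conditioning on all earlier columns, rather than only the earlier entries of that row, can only increase each term. Therefore

$$\sum_i\mathrm{KL}(\nu_i)\le\sum_j\mathbb E\|\mu_j\|^2\le20\epsilon_0^2k+2T\,\mathrm{Def}(\nu).\qquad∎$$

**Proof of Lemma 10.** Fix a test $A$ of density at most $\zeta$. Suppose that more than an $e^{-k}$ fraction of all tables are bad for it. Choose $s$ uniformly among the bad tables, draw $u$ from a distribution witnessing this, and let $\nu$ be the law of $s\odot u$. Convexity gives $\mathrm{Def}(\nu)\le1$. Data processing gives $\mathrm{KL}(\nu)\le k+k\ln2\le2k$.

For a uniform row $i$, the event $a_i\in A_i$ has probability at least $1/2$ under $\nu$ and at most $\zeta$ under the uniform law. By data processing again,

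$$\frac1T\sum_i\mathrm{KL}(\nu_i)\ge\tfrac12\ln(1/\zeta)-\ln2 .\tag{12}$$

Together with (2), this contradicts Lemma 9. So the bad fraction is at most $e^{-k}$.

Now draw $L=16^k$ independent uniform tables. By the Chernoff bound, more than $6e^{-k}L$ of them are bad for $A$ with probability at most $2^{-6e^{-k}L}$. There are $2^{T2^k}$ tests, and $6(16/e)^k>k2^k$. A union bound finishes the proof. ∎

**Proof of Claim 11.** Scale so that $\rho=1$. On data points, $d$ is a sum of two pseudometrics and separates points. Its values there are at most $8$, and it equals $4\,\mathrm{Ham}(u,u')/k$ when $t=t'$. The query points form cubes of diameter $4S$ at mutual distance $2S$, which is a metric.

Every mixed distance is at least $2S+1$. Two mixed distances therefore add up to more than $\max\{8,4S\}$. It remains to bound the change in a mixed distance when one endpoint moves.

- Moving the data point changes it by at most $4\,\mathrm{Ham}(a_i,a_i')/k$. This equals the distance moved if $t=t'$. Otherwise it is at most $4$, which is at most the distance moved.
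- Moving the query point changes it by at most $4\,\mathrm{Ham}(v,v')/k$ if $i=i'$, and by at most $4\le2S$ otherwise.

Thus $d$ is a metric. When $S=T$, direct expansion shows that $d$ is the squared Euclidean distance between the vectors

$$p_{(t,u)}=\big(\sqrt2\,e_t,\ a/\sqrt{Tk},\ 0\big),\qquad p_{(i,v)}=\big(0,\ \sqrt{T/k}\;e_i\otimes v,\ \sqrt T\big),$$

where $e_t$ and $e_i$ are standard basis vectors. ∎

**Proof of Theorem 1(b) and (c).** We may assume that $\ell$ exceeds a large absolute constant $\ell_0$. Otherwise, repeat the release a constant number of times and take the median estimate. This reduces the failure probability to $e^{-\ell_0}$ and multiplies $\epsilon$ and $\delta$ by a constant.

*Parameters.* Put

$$k=\lfloor\kappa/6\rfloor,\qquad\zeta=10(\gamma+e^{-k/8}),\qquad\rho=\frac{c_0}\epsilon\min\{k,\sqrt{kT\ell}\},\qquad\epsilon_0=\frac{4\epsilon\rho}k .$$

Since $\ell\le\kappa\le7k$, we have $\ln(1/\zeta)\ge\ell/56-3$. Also $20\epsilon_0^2k/T\le320c_0^2\ell$. So (2) holds for a small absolute constant $c_0\le1/16$.

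Let $T\le k$ and $S\ge2$ satisfy $\beta(2S+5)\le1/4$. Build the space of Claim 11 from the list of Lemma 10. Suppose that it has an $(\epsilon,\delta)$-private, $(\beta,\rho/5,\gamma)$-accurate release with $k\delta\le1/10$. On mixed pairs, the permitted error is less than $\rho/2$.

*From the release to a test.* Given $R$ and the output on a data point $(t,u)$, simulate the release of every query point $(i,v)$ with the same $R$. Put $v$ in $A_i$ if the estimated distance is below $(2S+3/2)\rho$. The test $A$ is a post-processing of the release, and so is $(\epsilon,\delta)$-private.

The true distance is $(2S+1)\rho$ if $v=a_i$. It is at least $(2S+2)\rho$ if $\langle a_i,v\rangle\le k/2$, which holds for all but an $e^{-k/8}$ fraction of $v$. Hence

$$\mathbb E\,\mathrm{hit}(A,s^t\odot u)\ge1-\gamma,\qquad\mathbb E\,\mathrm{density}(A)\le\zeta/10 .$$

*The table $s^t$ is usually bad.* Choose $(t,u)$ uniformly, and let $f$ be the posterior law of $u$ given $(A,t)$. Negating one coordinate of $u$ moves the input by $4\rho/k$. Privacy therefore gives

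$$\mathbb E\,\mathrm{Def}(f)=\sum_j\mathbb E_{t,u}\sum_A\big(\Pr[A\mid t,u]-e^{\epsilon_0}\Pr[A\mid t,u^{(j)}]\big)_+\le k\delta .$$

Let $\mathcal B_t$ be the set of tests of density at most $\zeta$ for which $s^t$ is bad. Apply Markov's inequality to $1-\mathbb E_{u\sim f}\,\mathrm{hit}(A,s^t\odot u)$, to the density, and to $\mathrm{Def}(f)$. This yields

$$\Pr[A\in\mathcal B_t]\ge1-2\gamma-\tfrac1{10}-k\delta>\tfrac12 .\tag{13}$$

*The contradiction.* Let $A^0$ be the test produced from one fixed data point, independently of $t$. The data points have diameter at most $8\rho$, and $8\epsilon\rho\le k/2$. Privacy and Lemma 10 give

$$\Pr[A\in\mathcal B_t]\le e^{k/2}\Pr[A^0\in\mathcal B_t]+\delta\le6e^{-k/2}+\delta<\tfrac12 .$$

This contradicts (13), so additive error $\rho/5$ is impossible.

For (b), take $S=T=\min\{k,\lfloor1/(18\beta)\rfloor\}\ge2$. Then $\beta(2S+5)\le1/4$, the metric has negative type, and $\rho\ge c\alpha^\star$.

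For the general metric in (c), take $S=2$ and $T=k$. Then $\rho\ge c\kappa/\epsilon$.

For the Manhattan metric in (c), take $T=1$ and use only the cube $\{\pm1\}^k$ with $d=4\rho\,\mathrm{Ham}/k$. From the release of a uniform point $u$, let $A$ be the set of $v$ whose estimated distance from $u$ is below $\rho/2$. The argument leading to (13) produces a set $A$ of density at most $\zeta$ and a distribution $f$ with $f(A)\ge1/2$ and $\mathrm{Def}(f)\le1$. Since $\mathrm{KL}(f)\le k\ln2$, Lemma 9 applies to $\nu=f$, and it contradicts (12) and (2). Here $\rho\ge c\sqrt{\kappa\ell}/\epsilon$, because $\ell\le7k$. ∎
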